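# The Shape of the Noise Matters: A Phase Transition in Differentially Private Load Monitoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Laplace and staircase mechanisms give a meter reading the same differential privacy guarantee, and experiments suggest that they obstruct non-intrusive load monitoring (NILM) about equally. We ask whether this remains true against an optimal observer of the whole record, and prove that it does not. Consider $N$ appliances with random powers, one random switch every $m$ readings, and an unbounded horizon. Under Laplace noise, the optimal fraction of wrongly inferred states is of order $\min\{1,N^2/(\epsilon^2m)\}$, up to an additive $O(N^{-1/4})$. Under staircase noise there is a phase transition. The error tends to zero once $N/(\epsilon^2m)$ is below a positive constant, although one-shot inference still fails with constant probability there. Both results follow from error bounds that hold for every noise density.

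## I. Introduction

A smart meter reports only the total load of a building, but the changes in this total reveal which appliances are in use. Recovering this information is the task of NILM [1]. A standard defense adds noise to each reading to achieve $\epsilon$-differential privacy (DP) [2]. That guarantee concerns one reading, whereas a consumer cares about what the whole record reveals.

Wang, Zhang, Lu and Wu [3] proposed to interpret $\epsilon$ through the accuracy of NILM. They distinguish *one-shot* inference, which identifies one switch from a known state, from *multi-shot* inference, in which errors may cascade. They also report that their decoder behaves similarly under Laplace noise and under the staircase noise of [4]. This is plausible, since for $\epsilon\le1$ the two densities agree pointwise up to a factor $e^{\epsilon}$.

We ask whether the two mechanisms also offer the same protection against the *best* multi-shot inference. They do not, and the difference is qualitative. Laplace noise, at any fixed level on its natural scale, hides a positive fraction of the states. Staircase noise below a critical level hides a vanishing fraction.

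### A. Related Works

The multi-shot bounds in [3] concern particular algorithms and become trivial as the horizon grows. Dong *et al.* [5] have bounded the performance of arbitrary NILM algorithms by hypothesis testing between scenarios. Farokhi [6] has given a Cramér–Rao bound for appliance start times, and Zhang *et al.* [7] have used Fisher information to study repeated private aggregates. The last two approaches need regular noise densities. None of these works determines the optimal long-run state error.

It is classical that a jump in a density improves location estimation from rate $m^{-1/2}$ to rate $m^{-1}$ [8]. Koufogiannis *et al.* [9] have noted that its jumps prevent the staircase mechanism from being Lipschitz private. These facts suggest the two scales $N\asymp\sqrt m$ and $N\asymp m$. They do not say what happens at those scales, which is our subject.

Recovery thresholds are known in other planted problems. Berger and Peres [10] and Kim and Lamacraft [11] have studied hidden walks with a separate observation at each site. Ding *et al.* [12] have located the threshold for planted matching through the Bhattacharyya coefficient. Here all candidate trajectories are compared with one scalar signal, and they reuse the same $N$ powers forever. The closest geometric analogue is low-dimensional geometric matching [13], where the error is macroscopic once the noise is comparable to the spacing of the points. Staircase noise turns out to behave differently.

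### B. Our Contributions

- *Bounds for Arbitrary Noise:* We bound the optimal multi-shot error from both sides by one-dimensional variational expressions (Theorems 1 and 2).
- *Separation of the Two Mechanisms:* We find the order of the error under Laplace noise and prove a phase transition under staircase noise. We also quantify how load fluctuations smooth it out (Theorem 3 and Corollary 1).
- *Guidance for Mechanism Design:* Up to constants, no noise of the same variance hides more than Laplace noise. Among symmetric unimodal DP noises, the collapse at $N\asymp m$ occurs exactly for those with a jump (Theorem 4).

Section II formulates the problem. Section III gives the general bounds, Section IV applies them to DP mechanisms, and Section V concludes. All proofs are in the Appendix. They use no result of [3].

## II. Problem Formulation

### A. Multi-shot NILM Inference

There are $N\ge4$ appliances with known powers $\mathbf P\in[0,1]^N$. Their on/off states in time slot $t$ form $X_t\in\{0,1\}^N$, and $\Delta_t=X_t-X_{t-1}$ is the signed switch.

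**Assumption 1** (Sparse Switching). $X_0$ is uniform. At the start of each slot $t=1,\dots,T$, one appliance, chosen uniformly and independently, changes its state.

Thus $X=(X_0,\dots,X_T)$ is uniform on a set of $2^NN^T$ *paths*.

**Assumption 2** (Independent Noise). Slot $t$ yields the $m$ readings
$$Y_{t,l}=\mathbf P\cdot X_t+n_{t,l},\qquad l=1,\dots,m,$$
where the $n_{t,l}$ are i.i.d. with a known density $f$ and independent of $X$.

**Definition 1.** The *optimal multi-shot error* is
$$\mathcal E=\lim_{T\to\infty}\ \min_{\hat X}\ \frac1{NT}\sum_{t=1}^T\mathbf E\|\hat X_t(Y)-X_t\|_1 ,$$
where $\hat X_t(Y)\in\{0,1\}^N$ may depend on all readings.

The limit exists because the minimal total error is subadditive in $T$. The quantity $1-\mathcal E$ is the best long-run value of the multi-shot accuracy of [3]. Blind guessing shows that $\mathcal E\le1/2$.

Let $\nu_j=\#\{i:|P_i-P_j|\le1/N\}\ge1$, and let $e_i$ be the $i$th unit vector.

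**Assumption 3** (Power Regularity). For a constant $A\ge1$:

- (R1) $\nu_j\le\ln N$ for all $j$.
- (R2) For each interval $J$ of length $|J|\ge N^{-7/5}$, we have $\sum\nu_j\le AN^2|J|$. The sum runs over the ordered pairs $(v,v')=(\pm e_i,\pm e_j)$ with $v\ne v'$ and $\mathbf P\cdot(v-v')\in J$.
- (R3) For each $\theta\in[N^{-1/4},1]$, there are at least $\theta N/A$ disjoint pairs of appliances whose powers differ by at most $\theta/N$.

**Lemma 1.** If the powers are i.i.d. with a density bounded by $\rho$ on $[0,1]$, then Assumption 3 holds with $A=A(\rho)$, with probability tending to one as $N\to\infty$.

Below, $c$, $C$, $\Lambda$ and $\lambda_0$ are positive constants that depend only on $A$. The values of $c$ and $C$ may change between occurrences. The noise enters through the Bhattacharyya and Kullback–Leibler divergences of its shifts:
$$b(d)=-\ln\int\!\sqrt{f(z)f(z-d)}\,dz,\qquad \kappa(d)=\sup_{|s|\le d}\mathrm{KL}\big(f(\cdot-s)\,\|\,f\big).$$

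### B. One-shot NILM Inference

One-shot inference serves as our benchmark.

**Proposition 1.** Let Assumptions 1 to 3 hold, and let $\theta\in[N^{-1/4},1]$ satisfy $m\kappa(\theta/N)\le1/2$. Any rule that sees $X_{t-1}$ and all readings through slot $t$ misidentifies $\Delta_t$ with probability at least $\theta/(4A)$.

## III. Multi-shot Bounds for Arbitrary Noise

### A. Upper Bound on the Error

For two paths $x,x'$, define the *offset* $D_t=\mathbf P\cdot(x_t-x'_t)$ and the *disagreement set* $W_t=\{i:x_t(i)\ne x_t'(i)\}$. Call slot $t$ a *conflict* if their signed switches $\Delta_t,\Delta'_t$ differ. Let $k$ be the number of conflicts.

Our main tool does not involve the noise. It says that there are few ways for two paths to disagree often while keeping their offset small.

**Lemma 2.** Let Assumption 3 hold, with $N$ large in terms of $A$. There is an integer $L\le2N$ such that, for $T$ a multiple of $L$, every random pair of paths has entropy
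$$H(X,X')\le T\ln N+\mathbf E\sum_{t=1}^T\Big[2\ln(1+\Lambda N|D_t|)-\frac{|W_t|}{2N}\Big]-\frac{\mathbf Ek}2+\frac{CT}{N^{1/4}}+CN\ln N .$$

**Remark:** Counting the conflicts one at a time loses a factor $\ln(T/k)$ for each of them, which would erase the phase transition. We avoid this loss by noting that an appliance that enters $W_t$ must leave it at another conflict. Either conflict helps to describe the other, and we average the two descriptions. Averaging over orders of exposure is a device from Radhakrishnan's proof of Bregman's theorem [14].

**Theorem 1.** Under Assumptions 1 to 3, for all $f$ and $m$,
$$\mathcal E\le 2\sup_{0\le d\le N}\big\{2\ln(1+\Lambda Nd)-m\,b(d)\big\}+CN^{-1/4}.$$
A sample from the posterior achieves this bound. Its expected long-run fraction of misidentified switches obeys the same bound.

### B. Lower Bound on the Error

For $S\sim\mathrm{Bin}(G,1/2)$, put $\mu_G=\mathbf E\min(S,G-S)/G$. Then $\mu_2=1/4$, and $\mu_G\to1/2$ as $G\to\infty$.

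**Lemma 3.** Let Assumptions 1 and 2 hold. Suppose there are $n\ge1$ disjoint groups of $G$ appliances, with the powers in each group within $d>0$ of each other. Put $\theta=nG/N$. For each integer $K\ge1$,
$$\mathcal E\ge\theta\left(\mu_G-C_G\sqrt{\frac{\ln(2K+1)}K+\frac{m\kappa(Kd)}\theta}\right),$$
where $C_G$ depends only on $G$.

**Theorem 2.** Let Assumptions 1 and 2 hold.

(a) Under Assumption 3, for all $f$ and $m$,
$$\mathcal E\ge c\sup_{0\le d\le1/N}\big\{Nd/\Lambda-m\,\kappa(d)\big\}-N^{-1/4}.$$

(b) If $N\to\infty$ and $m\kappa(R/N)\to0$ for each fixed $R$, then $\mathcal E\to1/2$, uniformly in $\mathbf P\in[0,1]^N$.

**Remark:** The two theorems describe the same competition. Confusing powers at distance $d$ offers entropy of order $Nd$ per slot, while the meter supplies evidence $mb(d)$ or $m\kappa(d)$ per slot against it. If the evidence is quadratic in $d$, entropy wins at small $d$. If it is linear, the outcome depends on the slope.

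## IV. Comparing DP Mechanisms

### A. Laplace and Staircase Noise

Fix $0<\epsilon\le1$. We take the sensitivity to be $1$, so each reading is $\epsilon$-DP with respect to the state of any one appliance. (Theorems 1 and 2 also cover any other calibration.) The two densities are
$$f_{\rm Lap}(z)=\tfrac\epsilon2e^{-\epsilon|z|},\qquad f_{\rm St}(z)=\sinh(\epsilon/2)\,e^{-\epsilon\lceil|z|-\gamma\rceil},\qquad\gamma=\frac1{1+e^{\epsilon/2}}.$$
The second is the noise of Algorithm 3 in [3].

To allow for fluctuating loads, we add to each reading an independent variable uniform on $[-\tau/2,\tau/2]$, where $0\le\tau\le1/4$. Then $f$ is the density of the total noise, and $\tau=0$ describes steady loads.

**Lemma 4.**

(a) Every density with variance $\sigma^2$ has $b(d)\ge\frac12\ln\big(1+\frac{d^2}{4\sigma^2}\big)$.

(b) The Laplace mechanism has $\kappa(d)\le\epsilon^2d^2/2$.

(c) For $0<d\le1/4$, the staircase mechanism has
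$$b(d)\ge\frac{c\,\epsilon^2d^2}{d+\tau},\qquad \kappa(d)\le \frac{C\epsilon^2d^2}{d+\tau}.$$
For $d\ge1/4$, it has $b(d)\ge c\epsilon^2$.

We write $\mathcal E\approx x$ to mean $cx-N^{-1/4}\le\mathcal E\le Cx+CN^{-1/4}$.

**Theorem 3.** Let Assumptions 1 to 3 hold.

(a) Under the Laplace mechanism,
$$\mathcal E\approx\min\Big\{1,\frac{N^2}{\epsilon^2m}\Big\}.$$

(b) Under the staircase mechanism with $N\le\lambda_0\epsilon^2m$,
$$\mathcal E\approx\min\Big\{1,\frac{\tau N^2}{\epsilon^2m}\Big\}.$$
In particular, $\mathcal E\le CN^{-1/4}$ for steady loads.

(c) Let $N\to\infty$. Then $\mathcal E\to1/2$ under the Laplace mechanism if $N^2/(\epsilon^2m)\to\infty$, and under the staircase mechanism if $N/(\epsilon^2m)\to\infty$. This part holds uniformly in $\mathbf P$, without Assumption 3.

For steady loads and $\epsilon\sqrt m\ll N\ll\epsilon^2m$, the optimal accuracy therefore tends to $1/2$ under one mechanism and to $1$ under the other. The mechanisms differ even when each is viewed on its own scale.

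**Corollary 1** (Phase Transition). Fix $\epsilon$, let $\tau=0$, and draw the powers i.i.d. from a fixed bounded density. Let $\bar{\mathcal E}_N$ be the average of $\mathcal E$ over the powers.

(a) Use staircase noise with $m=\lceil N/(\lambda\epsilon^2)\rceil$. There is $\lambda_c\in(0,\infty)$ such that $\bar{\mathcal E}_N\to0$ for $\lambda<\lambda_c$, and $\limsup\bar{\mathcal E}_N>0$ for $\lambda>\lambda_c$.

(b) Use Laplace noise with $m=\lceil N^2/(\lambda\epsilon)^2\rceil$. For every $\lambda>0$, all limit points of $\bar{\mathcal E}_N$ lie between $c\min(1,\lambda^2)$ and $C\min(1,\lambda^2)$.

(c) In both cases, for every $\lambda>0$ and all large $N$, one-shot inference fails with probability at least $c\min(1,\lambda)$.

**Remark:** Below $\lambda_c$, the errors of optimal inference do not cascade. Later readings repair almost all the mistakes that a one-shot rule must make.

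### B. Beyond These Two Mechanisms

**Theorem 4.** Let Assumptions 1 to 3 hold.

(a) For every noise with variance $\sigma^2$ and every $m\ge4$, we have $\mathcal E\le CN^2\sigma^2/m+CN^{-1/4}$.

(b) Fix a symmetric unimodal density with $f(z+d)\le e^\epsilon f(z)$ for all $z$ and all $|d|\le1$. If $f$ has a jump, there is $C_f$ such that $\mathcal E\le CN^{-1/4}$ whenever $m\ge C_fN$. If $f$ is continuous, then $\mathcal E\to1/2$ whenever $N\to\infty$ with $m=O(N)$.

By Theorem 3(a), Laplace noise attains the bound in part (a) up to constants, until the error saturates.

## V. Conclusion

The parameter $\epsilon$ does not determine the accuracy of optimal NILM, even among mechanisms with nearly identical densities. The accuracy is governed by how the noise responds to shifts smaller than the spacing between appliance powers. Jumps reduce the distortion of a single reading [4], but they can expose almost the whole record.

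Several questions remain open. We have not computed $\lambda_c$. The term $N^{-1/4}$ is not optimized, so the bounds speak to large installations rather than small households. Theorem 1 is information-theoretic, and we give no decoder that runs in time polynomial in $N$. Simultaneous switches and unknown switching times are also outside our model.

## Appendix

### A. Proof for Lemma 1

*(R1).* The variable $\nu_j-1$ is dominated by $\mathrm{Bin}(N,2\rho/N)$. Hence (R1) fails with probability at most $N(2\rho)^r/r!=N^{-\omega(1)}$, where $r=\lfloor\ln N\rfloor$.

*(R2).* Fix $J$ of length $N^{-7/5}$, and call the sum $F(\mathbf P)$. Each of its at most $4N^2$ possible terms is present with probability at most $\rho|J|$. Also $\mathbf E[\nu_j\mid P_i,P_j]\le2+2\rho$. So $\mathbf EF=O_\rho(N^{3/5})$.

Let $\mathcal G$ be the set of power vectors satisfying (R1). On $\mathcal G$, each index occurs in at most $8\ln N$ terms, each of size at most $\ln N$. If two vectors in $\mathcal G$ differ in $q$ coordinates, then $(P_i,\nu_i)$ differs for at most $3q\ln N$ indices. Thus $F$ is $\ell$-Lipschitz on $\mathcal G$ in the Hamming metric $d_H$, with $\ell=O(\ln^3N)$.

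As in [15], consider the $\ell$-Lipschitz extension
$$\tilde F(\mathbf P)=\inf_{\mathbf P'\in\mathcal G}\{F(\mathbf P')+\ell\, d_H(\mathbf P,\mathbf P')\}.$$
It equals $F$ on $\mathcal G$ and is $O(N^3)$ everywhere, so $\mathbf E\tilde F\le\mathbf EF+o(1)$. By McDiarmid's inequality, it exceeds its mean by $N^{3/5}$ with probability at most $\exp(-2N^{1/5}/\ell^2)$.

Take a union bound over a grid of such intervals covering $[-2,2]$. Any interval $J$ in (R2) meets at most $3|J|N^{7/5}$ grid intervals, so (R2) follows.

*(R3).* Cut $[0,1]$ into $M=\lceil N/\theta\rceil$ equal cells, with probabilities $p_a\le\rho/N$. The expected number of cells holding at least two powers is at least
$$\sum_a\binom N2p_a^2(1-p_a)^{N-2}\ge c_\rho N^2/M.$$
This count is 1-Lipschitz and $M\le2N^{5/4}$. It therefore falls below half its mean with probability at most $\exp(-c_\rho'\sqrt N)$. A union bound over $M$ completes the proof. ∎

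### B. Proof for Proposition 1

Take the pairs given by (R3). With probability at least $\theta/A$, the switched appliance lies in a pair whose members have equal states in $X_{t-1}$. In that event, reveal the pair. Its two members are equally likely to have switched, and the two laws of the new readings have divergence at most $m\kappa(\theta/N)\le1/2$. By Pinsker's inequality, any test errs with probability at least $1/4$. ∎

### C. Proof for Lemma 2

Put $\theta_0=N^{-1/4}$, $w=\lceil N^{1/3}\rceil$ and $L=w\lceil N/w\rceil\in[N,2N]$. Cut the slots into consecutively numbered *blocks* of length $L$, and cut each block into *segments* of length $w$. The constant $\Lambda\ge1$ is chosen at the end, and the constants $C$ do not depend on it.

**Step 1: Partners.** Fix $(x,x')$, and let $i_t$ and $j_t$ be the appliances switched in slot $t$ by $x$ and $x'$. Slot $t$ is not a conflict exactly when $i_t=j_t\notin W_{t-1}$, and in that case $W_t=W_{t-1}$. Consequently, a slot that switches a member of $W_{t-1}\cup W_t$ is a conflict. Conversely, every conflict has $i_t\in W_{t-1}\cup W_t$.

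Define the *partner* $t^*$ of a conflict $t$ as follows. If $i_t\in W_t$, it is the first later slot in which either path switches $i_t$. Otherwise it is the last earlier such slot. At most $2N$ conflicts have no partner.

We have $i_t\in W_s$ whenever $\min(t,t^*)\le s<\max(t,t^*)$, so $t^*$ is also a conflict. Each interval between consecutive switches of an appliance is used by at most its two endpoints. Summing over conflicts with a partner gives
$$\sum|t-t^*|\le2\sum_{s=1}^T|W_s|.\tag{1}$$

We divide the conflicts into three classes:

- A *repeat* shares an appliance with an earlier conflict of its segment.
- An *ordinary* conflict is not a repeat and has its partner in another segment.
- All remaining conflicts are *exceptional*.

Let $k_r,k_o,k_e$ count these classes. If an exceptional conflict has a partner, that partner comes later in the same segment and is therefore a repeat. A slot is the later partner of at most two conflicts, one for each of its appliances. Hence
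$$k_e\le2k_r+2N.\tag{2}$$

**Step 2: Runs and local density.** The *run* of a conflict $t$ starts at $t$. It stops just before the next conflict or at the end of the segment, whichever comes first. Let $g_t\in[1,w]$ be its length. Runs are disjoint, and the offset is constant on each.

Let $k_B$ be the number of conflicts in block $B$. For $t$ in block $B$, set
$$\theta_t=\theta_0+\frac1N\sum_{B'}\frac{k_{B'}}{(1+|B-B'|)^2}.$$
Since $L\le2N$ and $\sum_{z\in\mathbb Z}(1+|z|)^{-2}<3$,
$$\sum_{\text{conflicts}}\theta_tg_t\le\theta_0T+6k.\tag{3}$$

**Step 3: Two descriptions of the pair.** We describe $(x,x')$ by successive choices. Each choice is made from a sub-probability distribution determined by the earlier choices, and a choice of probability $p$ costs $\ln(1/p)$. By Gibbs' inequality, $H(X,X')$ is at most the expected total cost. There are four stages.

*(i) Header.* Give $x_0$, $x_0'$ and all $k_B$. For each segment, give the position of its first conflict, if any. Also give the offset just before the segment, rounded to a multiple of $N^{-2}$. With uniform distributions, the cost is at most $2N+C(T/w)\ln N\le2N+C\theta_0T$.

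*(ii) Positions.* Give the successive run lengths, assigning to the value $g$ the probability $\sqrt{\theta_t/(\pi g)}\,e^{-\theta_tg}$. These probabilities sum to at most one, by comparison with the integral over $(0,\infty)$. Conflict $t$ costs at most
$$\tfrac12\ln(g_t/\theta_t)+\theta_tg_t+1.\tag{4}$$
All conflict positions are now known.

*(iii) Switches at conflicts.* The *forward* description visits the segments from first to last, and the *backward* description from last to first. Both go forward in time within each segment. So on reaching conflict $t$, both know a number $\tilde D$ within $N^{-2}$ of $D_{t-1}$.

Put $\delta=1/(\Lambda Ng_t)$, which lies in $[N^{-7/5},1/N]$ for large $N$. To a candidate $(v,v')=(\pm e_i,\pm e_j)$ for $(\Delta_t,\Delta_t')$, attach the weight
$$\varphi(v,v')=\Big(1+\frac{|\tilde D+\mathbf P\cdot(v-v')|}\delta\Big)^{-2}.$$
By Bernoulli's inequality, the true candidate satisfies
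$$-\ln\varphi\le2\ln(2+\Lambda Ng_t|D_t|)\le F_t+2\ln2,\qquad F_t:=2g_t\ln(1+\Lambda N|D_t|).$$

Cut the line into intervals of length $\delta$ and use $2\sum_{n\ge1}n^{-2}<4$. This gives
$$\sum_{v\ne v'}\nu_j\varphi\le4AN^2\delta,\qquad\sum_j\frac\varphi{\nu_j}\le4.\tag{5}$$
The first bound follows from (R2). In the second, $v$ and the sign of $v'$ are fixed. It holds because the powers in an interval of length at most $1/N$ have $\sum1/\nu_j\le1$. It also holds with the roles of the two paths exchanged.

We announce one of three modes, at cost $\ln3$.

- *Fresh mode.* Choose $(v,v')$ with probability $\nu_j\varphi/(4AN^2\delta)$. The cost is at most
$$\ln N-\ln(\Lambda g_t)-\ln\nu_{j_t}+F_t+C.$$
- *Linked mode,* available if $t^*$ has been visited. Point to $t^*$, giving each conflict in block $B'$ the probability $(1+|B-B'|)^{-2}/(N\theta_t)$, where $B$ contains $t$. Say which appliance of $t^*$ is $i_t$, and give both signs. Choose $j_t$ with probability $\varphi/(4\nu_j)$. The cost is at most
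$$\ln(N\theta_t)+2\ln(2+|t-t^*|/N)+\ln\nu_{j_t}+F_t+C.$$
- *Repeat mode.* Point to an earlier conflict of the segment that shares an appliance with $t$. Say which appliance it is and which path switches it at $t$, and give both signs. Choose the appliance of the other path by the second bound in (5). By (R1), the cost is at most
$$\ln w+\ln\ln N+F_t+C.$$

Repeats use the repeat mode, and exceptional conflicts use the fresh mode. An ordinary conflict uses the linked mode when it is available, and the fresh mode otherwise. Its partner lies in another segment, so **it is linked in exactly one of the two descriptions.**

*(iv) Other slots.* All sets $W_t$ are now known. In each remaining slot, choose the common appliance uniformly among the $N-|W_t|$ possibilities. This determines $(x,x')$. The cost of this stage is at most
$$(T-k)\ln N-\sum_{t=1}^T|W_t|/N+k.\tag{6}$$

**Step 4: Averaging.** For each conflict, add its costs in stages (ii) and (iii), and subtract $\ln N+F_t+\theta_tg_t$. Up to an additive $C$, the remainder is at most

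$$\begin{aligned}
\text{fresh:}\quad&-\ln\Lambda-\tfrac12\ln(\theta_tg_t)-\ln\nu_{j_t},\\
\text{linked:}\quad&\tfrac12\ln(\theta_tg_t)+\ln\nu_{j_t}+2\ln(2+|t-t^*|/N),\\
\text{repeat:}\quad&\ln(w\ln N/N)+\tfrac12\ln(w/\theta_0).
\end{aligned}$$

Now average the two descriptions. For an ordinary conflict, the terms in $\theta_tg_t$ and $\nu_{j_t}$ cancel. Since $\ln(2+z)\le C+z/4$, what is left is at most
$$C-\tfrac12\ln\Lambda+\frac{|t-t^*|}{4N}.$$
A repeat leaves at most $C-\frac38\ln N+\ln\ln N\le C-\frac13\ln N$. An exceptional conflict leaves at most $C+\frac18\ln N$, because $\theta_tg_t\ge\theta_0$.

Since runs are disjoint and carry constant offsets, $\sum F_t\le\sum_{t=1}^T2\ln(1+\Lambda N|D_t|)$. By (1), (3) and (6), the average total cost is at most
$$T\ln N+\sum_{t=1}^T\Big[2\ln(1+\Lambda N|D_t|)-\frac{|W_t|}{2N}\Big]-\frac k2+C\theta_0T+2N+Q,$$
where, for some $C_0=C_0(A)$,
$$Q=C_0(k_o+k_r+k_e)-\frac{k_o}2\ln\Lambda-\frac{k_r}3\ln N+\frac{k_e}8\ln N .$$
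Choose $\Lambda=e^{2C_0}$. By (2),
$$Q\le\Big(3C_0-\frac{\ln N}{12}\Big)k_r+CN\ln N\le CN\ln N$$
for large $N$. Taking expectations proves the lemma. The inequality remains true if $\Lambda$ is increased. ∎

### D. Proof for Theorem 1

By enlarging $C$, we may assume that $N$ is large. Given $Y$, draw $X'$ from the posterior, independently of $X$. Let $p_0=2^{-N}N^{-T}$. For any two paths, the density of $Y$ satisfies
$$p(y)\ge p_0\max\{p(y|x),p(y|x')\}\ge p_0\sqrt{p(y|x)p(y|x')}.$$
Therefore
$$\Pr(X=x,X'=x')=\int\frac{p_0^2\,p(y|x)p(y|x')}{p(y)}\,dy\le p_0\,e^{-m\sum_tb(D_t)}.$$
It follows that $H(X,X')\ge T\ln N+m\,\mathbf E\sum_tb(D_t)$. Comparison with Lemma 2 gives
$$\mathbf E\Big[\sum_t\frac{|W_t|}{2N}+\frac k2\Big]\le\mathbf E\sum_t\big[2\ln(1+\Lambda N|D_t|)-mb(D_t)\big]+\frac{CT}{N^{1/4}}+CN\ln N.$$
The function $b$ is even, and $|D_t|\le N$. Divide by $T/2$ and let $T\to\infty$ through multiples of $L$. ∎

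### E. Proof for Lemma 3

We give the observer side information $\Gamma$. It consists of the full trajectories of the ungrouped appliances and, for each group and time, the number $S_t$ of its members that are on.

**Step 1: The readings add little information.** Let
$$R_t=\sum_i(P_i-\underline P_i)X_t(i),$$
where $i$ ranges over the grouped appliances and $\underline P_i$ is the least power in the group of $i$. Then $\Gamma$ determines $\mathbf P\cdot X_t-R_t$. It also determines the slots in which a grouped appliance switches. There are $\theta T$ such slots on average. Only in these slots does $R_t$ change, and then by at most $d$.

Place a checkpoint at time $0$ and at every $K$th such slot. Let $\tilde R_t=d\lfloor R_s/d\rfloor$, where $s$ is the latest checkpoint up to $t$. Then $|R_t-\tilde R_t|\le Kd$. There are at most $N+1$ possible values of $\tilde R_0$, and at most $2K+1$ for each later increment.

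Given $(\Gamma,\tilde R)$, compare the readings with independent noises added to the known levels $\mathbf P\cdot X_t-R_t+\tilde R_t$. Mutual information is at most the mean divergence from any reference law, so $I(X;Y\mid\Gamma,\tilde R)\le mT\kappa(Kd)$. Adding $H(\tilde R\mid\Gamma)$ gives
$$I:=I(X;Y\mid\Gamma)\le\ln(N+1)+\frac{\theta T}K\ln(2K+1)+mT\kappa(Kd).\tag{7}$$

**Step 2: Little information forces errors.** An *excursion* of a group is a maximal interval of times in $\{0,\dots,T\}$ on which $S_t>0$. For an excursion $a$, let $\ell_a$ be its length and $Z_a$ the trajectory of the group during it.

The paths consistent with $\Gamma$ form a product set indexed by the excursions of all groups. So the $Z_a$ are independent given $\Gamma$. The conditional law of each is invariant under relabeling its group. Let $I_a$ be the mutual information of $Z_a$ and $Y$ given the realized value of $\Gamma$. Independence implies $\mathbf E\sum_aI_a\le I$.

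Given $\Gamma$ alone, each member of a group is on with probability $S_t/G$. By Pinsker's inequality, any estimate of its state at a time $t$ in excursion $a$ errs with conditional probability at least
$$\min(S_t,G-S_t)/G-\sqrt{I_a/2}.$$
Summing and applying the Cauchy–Schwarz inequality, the expected total error is at least
$$TnG\mu_G-G\Big(\mathbf E\sum_a\ell_a^2\Big)^{1/2}(I/2)^{1/2}.\tag{8}$$

Each group performs a reversible random walk on $\{0,1\}^G$ that moves with probability $G/N$ per slot. It reaches the all-off state in expected time $O_G(N)$, in either time direction. For one group, $\sum_a\ell_a^2$ is the sum over $t$ of the length of the excursion containing $t$. Hence, over all groups, $\mathbf E\sum_a\ell_a^2=O_G(nNT)$.

Insert this and (7) into (8), divide by $NT$, and let $T\to\infty$. ∎

### F. Proof for Theorem 2

(a) Let $C_2$ be the constant of Lemma 3 for $G=2$. Fix $K$ with $C_2\sqrt{2\ln(2K+1)/K}\le1/8$, and take $c=1/(4KA)$.

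Consider $d\le1/N$. We may assume $m\kappa(d)\le Nd/\Lambda$ and $Nd\ge KN^{-1/4}$, since otherwise the claimed bound for this $d$ is not positive. By (R3), Lemma 3 applies with $G=2$, distance $d/K$, and $\theta\ge2Nd/(KA)$.

Now $m\kappa(d)/\theta\le KA/(2\Lambda)$. We enlarge $\Lambda$ so that this is at most $\ln(2K+1)/K$. Then $\mathcal E\ge\theta/8\ge cNd$.

(b) Fix $G$, $K$ and $R$. Sort the powers and form $\lfloor N/G\rfloor$ consecutive groups of size $G$. Their diameters sum to at most $1$, so at most $N/R$ of them have diameter above $R/N$. Discard those groups. Lemma 3 then applies with $d=R/N$ and $\theta\ge1-G/N-G/R$.

Let $N\to\infty$, then $K,R\to\infty$, and finally $G\to\infty$. ∎

### G. Proof for Lemma 4

Put
$$h(d)=1-e^{-b(d)}=\tfrac12\int\big(\sqrt{f(z+d)}-\sqrt{f(z)}\big)^2dz,$$
so that $h\le b$. Suppose $f$ satisfies the ratio bound in Theorem 4(b), as both mechanisms do for every $\tau$. Since $\mathrm{KL}\le\chi^2$, for $|d|\le1$ we have
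$$\mathrm{KL}\big(f(\cdot-d)\,\|\,f\big)\le2(1+e^{\epsilon/2})^2\,h(d).\tag{9}$$

(a) This inequality is known [16], and we include a short proof. Center $f$, and put $u=\sqrt f$, $u_d=u(\cdot-d)$ and $\beta=\int uu_d$. For $d\ge0$, the Cauchy–Schwarz inequality gives
$$d\beta=\int zu\,(u_d-\beta u)-\int(z-d)u_d\,(u-\beta u_d)\le2\sigma\sqrt{1-\beta^2}.$$
Hence $\beta^{-2}\ge1+d^2/(4\sigma^2)$.

(b) For $\tau=0$, a shift by $d\ge0$ has divergence $\epsilon d-1+e^{-\epsilon d}\le\epsilon^2d^2/2$. Adding an independent fluctuation cannot increase it.

(c) Let $f_j=\sinh(\epsilon/2)e^{-\epsilon j}$. The staircase density has jumps of size $a_j=f_j(1-e^{-\epsilon})$ at $\pm(j+\gamma)$, for $j\ge0$. These points are more than $3/4$ apart. The fluctuation turns each jump into a linear ramp of width $\tau$.

For $d\le1/4$, the interval $[z,z+d]$ meets at most one ramp. If it meets none, then $f(z+d)=f(z)$. If it covers a fraction $s(z)$ of a ramp of size $a_j$, then $|f(z+d)-f(z)|=a_js(z)$, and both values lie in $[f_j/e,f_j]$. For $\tau=0$, we set $s(z)=1$ when the interval contains the jump.

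For each ramp, $\int s^2\asymp d^2/(d+\tau)$ with absolute constants. Moreover,
$$\sum_ja_j^2/f_j=\sinh(\epsilon/2)(1-e^{-\epsilon})\asymp\epsilon^2.$$
Thus $h(d)\asymp\epsilon^2d^2/(d+\tau)$. This expression increases with $d$, so $h\le b$ and (9) give both bounds.

For $d\ge1/4$, apply part (a) with $\sigma^2\le C/\epsilon^2$. ∎

### H. Proof for Theorem 4

(a) Put $z=d\sqrt m/(4\sigma)$ and $a=2\Lambda N\sigma/\sqrt m$. Lemma 4(a) and Bernoulli's inequality give $mb(d)\ge2\ln(1+z^2)$ for $m\ge4$. Also
$$1+\Lambda Nd=1+2az\le(1+a^2)(1+z^2).$$
So the supremum in Theorem 1 is at most $2a^2$.

(b) Suppose $f$ has a jump at $z_0$. Integrating over $(z_0-d,z_0)$ gives $h(d)\ge c_fd$ for small $d$. The function $h$ is continuous, positive for $d>0$, and tends to $1$ at infinity. Hence $b(d)\ge c_f'\min(d,1)$ for all $d\ge0$. For $m\ge C_fN$ with $C_f$ large, the supremum in Theorem 1 is zero.

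Suppose instead that $f$ is continuous. Then $\sqrt f$ is uniformly continuous, with some modulus $\omega$, and has total variation $2\sqrt{f(0)}$. Hence $h(d)\le\omega(d)\sqrt{f(0)}\,d=o(d)$. By (9), $\kappa(d)=o(d)$, and Theorem 2(b) applies. ∎

### I. Proof for Theorem 3

*Lower bounds.* Suppose $\kappa(d)\le qd^2$ on $[0,1/N]$. Taking $d=\min\{1/N,\,N/(2\Lambda mq)\}$ in Theorem 2(a) gives
$$\mathcal E\ge c\min\{1,N^2/(mq)\}-N^{-1/4}.$$
By Lemma 4, we may take $q=\epsilon^2/2$ in (a), and $q=C\epsilon^2/\tau$ in (b) when $\tau>0$. For $\tau=0$, the lower bound in (b) is trivial.

*Upper bound in (a).* Apply Theorem 4(a) with $\sigma^2\le3/\epsilon^2$, together with $\mathcal E\le1/2$. For $m<4$, the bound is trivial.

*Upper bound in (b).* We bound $2\ln(1+\Lambda Nd)-mb(d)$ by Lemma 4(c), taking $\lambda_0$ small.

- For $0<d\le\tau$, it is at most $2\Lambda Nd-cm\epsilon^2d^2/\tau\le C\tau N^2/(\epsilon^2m)$.
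- For $\tau<d\le1/4$, it is at most $(2\Lambda N-cm\epsilon^2)d\le0$.
- For $1/4<d\le N$, it is at most $2\ln(1+\Lambda N^2)-cN/\lambda_0\le0$.

Theorem 1 and $\mathcal E\le1/2$ give the claim.

*Part (c).* By Lemma 4, for large $N$ the quantity $m\kappa(R/N)$ is at most $R^2\epsilon^2m/N^2$ under Laplace noise, and at most $CR\epsilon^2m/N$ under staircase noise. Apply Theorem 2(b). ∎

### J. Proof for Corollary 1

By Lemma 1, power vectors that violate Assumption 3 contribute $o(1)$.

(a) The error is nonincreasing in $m$, because readings can be discarded. So the values of $\lambda$ with $\bar{\mathcal E}_N\to0$ form an interval. By Theorem 3(b), it contains $(0,\lambda_0]$. If it were unbounded, a diagonal sequence would have $N/(\epsilon^2m)\to\infty$ and $\bar{\mathcal E}_N\to0$, contradicting Theorem 3(c). Let $\lambda_c$ be its supremum.

(b) This follows from Theorem 3(a).

(c) By Lemma 4, for both mechanisms and large $N$, the value $\theta=c\min(1,\lambda)$ satisfies $m\kappa(\theta/N)\le1/2$. Apply Proposition 1. ∎
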